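# Exact Gradient-based Training on Noisy and Faulty Analog Arrays with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog in-memory accelerators promise to train an $n\times n$ layer with a constant number of array operations per sample. Existing convergence theory stops short of this promise. It assumes unbiased gradients although the arrays that compute them are noisy, and its exact algorithms transfer a whole array in every iteration. This paper proves that the promise holds up to logarithmic factors when analog noise and write errors have constant size. We require that read noise be zero-mean and sub-Gaussian and that, on average over a column, an up-write leave a cell higher than a down-write. Cells may be binary, asymmetric in unknown ways, or mostly stuck. We first show that any optimizer fed by ordinary noisy backpropagation has worst-case error $\Omega(1/\log K)$ after $K$ iterations, even with perfect updates. We then build a tile whose products and rank-one updates are *exactly unbiased*, using polylogarithmically many arrays and $\tilde O(n)$ digital memory. On this tile, smooth deep networks train at the rate $O(\sqrt{\sigma^2/K})$ of digital SGD for as long as their weights stay bounded. The result holds with batch size one and for every width, at an expected amortized cost of $\mathrm{polylog}(nK)$ array operations per sample.

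## 1 Introduction

Training a neural network repeats three operations on each weight matrix: a forward product, a transposed product and a rank-one update. A digital processor spends order $n^2$ operations on each. Analog in-memory computing (AIMC) stores the matrix as the conductances of a crossbar array. It aims to perform each operation in a constant number of array cycles, leaving only vector arithmetic to the digital periphery [2].

The price is precision. Cells have few states, respond unevenly to up and down pulses, and sometimes do not respond at all. Every product is noisy. Wu, Gokmen, Rasch and Chen [1] showed that asymmetric updates give `Analog SGD` an asymptotic error, and that `Tiki-Taka` [3] removes it on devices with linear response. They left general devices open, and later work has enlarged the device class [4–7].

These analyses share two idealizations. They *assume* an unbiased stochastic gradient, whereas zero-mean noise in a forward product becomes bias after a nonlinearity [10]. Their exact algorithms also transfer an entire auxiliary array in every iteration, which takes $n$ column reads. Meanwhile, recent large-scale work keeps gradient accumulation digital, at order $n^2$ operations per sample [9]. It has remained open whether imprecise arrays can train exactly *and* keep their advantage.

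### 1.1 Main results

We consider the problem $\min_W f(W):=\mathbb E_\xi[F(W;\xi)]$, where $F$ is the noiseless loss of a network. On each layer, digital SGD performs

$$\textsf{Digital SGD}\qquad W_{k+1}=W_k-\alpha\,\delta_kh_k^\top ,$$

where $h_k$ is the input of the layer and $\delta_k$ is its backpropagated error. The first obstacle is the update.

> **Q1)** *Can noisy arrays with unknown, coarse and faulty cells accumulate rank-one updates without bias, in few cycles and with little digital memory?*

We construct a data structure whose stored matrix obeys, for any adaptively chosen updates,

$$\textsf{Merge Tile}\qquad W_{k+1}=W_k+u_kv_k^\top+Z_k,\qquad \mathbb E[Z_k\mid\text{past}]=0 .$$

In squared spectral norm, the errors $Z_k$ sum in expectation to an arbitrarily small fraction of the corresponding sum for the updates. No device-dependent drift remains. The second obstacle is the gradient.

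> **Q2)** *Can training attain the rate of digital SGD when the forward and backward passes run on the same noisy arrays?*

We show that it can, provided the precision of these passes is randomized. Table 1 compares the result with earlier work.

| Method | Devices | Gradient | Guarantee | Work per iteration |
|---|---|---|---|---|
| Digital SGD [21] | ideal | exact backpropagation | nonconvex | $n^2$ digital operations |
| `Tiki-Taka` [1] | linear response | assumed unbiased | nonconvex | whole-array transfer |
| Residual Learning [4], RIDER [6] | smooth positive response | assumed unbiased | strongly convex | whole-array transfer |
| Mixed precision [8, 9] | measured models | noisy passes | empirical | $n^2$ digital operations |
| **Theorem 3** | **responsive on average** | **noisy passes** | **nonconvex networks** | **polylog cycles, $\tilde O(n)$ digital operations** |

*Table 1: Training an $n\times n$ layer with one sample per iteration. The work column refers to each algorithm as analyzed.*

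**Our contributions.**

- **C1)** We formulate a hardware model that counts array cycles and digital resources. It covers asymmetry, finite granularity, write noise, device variation, stuck cells and read noise together.
- **C2)** We prove that no update rule can compensate for a fixed level of noise in the forward pass (Theorem 1).
- **C3)** We build an exactly unbiased tile with polylogarithmic overhead (Theorem 2). It works at every finite noise level and every positive level of responsiveness.
- **C4)** We prove that deep networks train on this tile at the rate of digital SGD, with no burn-in that grows with the width (Theorem 3).

### 1.2 Prior art

Residual Learning handles general response functions when the symmetric point is known [4, 5]. RIDER tracks an unknown symmetric point with a model-sized digital buffer [6], and multi-tile learning addresses limited conductance states [7]. Kong, Zhang and Yuan [10] analyze SGD with perturbed forward and backward passes and show that persistent forward noise can prevent convergence. Theorem 1 extends that obstruction to all optimizers, and Lemma 4 is a version of their propagation bound.

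Our question follows von Neumann's program of reliable computation from unreliable parts [11], and the construction borrows several known ideas. Programming successive arrays on a measured residual appears in [12]. Randomized Hadamard rotations [13] were combined with sign quantization in [14]. Low-rank update buffers appear in [15], and the merging schedule is that of Bentley and Saxe [16]. Randomized multilevel estimation comes from [17, 18] and has been applied to optimization with biased oracles [19, 20]. Width-independent smoothness in spectral norms is studied in [22].

To our knowledge, the exactly unbiased storage scheme, the width-independent analysis of noisy merges and the resulting end-to-end guarantee are new.

## 2 The Physics and Cost of Analog Training

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. The letter $C$ denotes absolute constants. A random vector $\zeta$ is *$v$-sub-Gaussian* if $\mathbb E e^{\langle y,\zeta\rangle}\le e^{v\|y\|^2/2}$ for all $y$.

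### 2.1 Arrays and their controller

An array holds a matrix $A\in[-1,1]^{n\times n}$ of normalized conductances. Here $n\ge4$ is a power of two, and smaller layers are padded. An array accepts two commands, each costing one *cycle*.

- **Write$(j,s)$**, with $s\in\{\pm1\}^n$, sends a fixed train of up or down pulses to each cell of column $j$. The column becomes some $a\in[-1,1]^n$. Other columns are unchanged.
- **Read$(x)$** returns $Ax+\zeta$ or, on request, $A^\top x+\zeta$. The matrix is unchanged.

The outcome may be any function of the commands that this array has received and of its private randomness. Private sources are independent of one another, of the data and of the controller's coins. *The past* means everything that has happened so far, including the conductances.

**Assumption 1 (Responsive writes).** There is $c\in(0,1]$ such that every array has fixed, unknown numbers $b_{ij},c_{ij}$ with $\frac1n\sum_ic_{ij}\ge c$ for each $j$, and every Write$(j,s)$ satisfies

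$$s_i\big(\mathbb E[a_i\mid\text{past},s]-b_{ij}\big)\ge c_{ij}\qquad\text{for all } i .$$

**Assumption 2 (Read noise).** Given the past and $x$, the noise $\zeta$ is $\eta^2\|x\|^2$-sub-Gaussian.

A digital controller issues the commands and performs ordinary real arithmetic. It knows only $c$ and $\eta$ about the devices. Cycles are summed over all arrays, so we take no credit for running arrays in parallel.

> **Devices covered.** On the asymmetric linear device of [1], with range $\tau$ and step $\Delta w_{\min}\le\tau$, a pulse shrinks the distance to the corresponding bound by the factor $1-\Delta w_{\min}/\tau$. A train of $\lceil2\tau/\Delta w_{\min}\rceil$ pulses therefore gives $c=1/2$. Any device whose up and down trains end, on average, on opposite sides of a fixed gap also qualifies, including a binary one. A stuck cell has $c_{ij}=0$, with $b_{ij}$ equal to its value, so any fixed fraction below one of each column may be stuck. Some such condition is necessary, since $c=0$ allows arrays that ignore every write.

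Assumption 2 allows fresh noise in every cell that is as large as the conductance range. It also covers non-saturating converters with stochastic rounding. An input step $\|x\|/n$ and an output step $\|x\|$ each add at most $\|x\|^2/4$ to the sub-Gaussian parameter. For bounded analog noise, $O(\log n)$ bits thus suffice, whatever the target accuracy.

### 2.2 Networks

A network with weights $W=(W^1,\dots,W^N)$, each of size $n\times n$, computes

$$h_l=\varphi_l(z_1,\dots,z_{l-1};\xi),\qquad z_l=W^lh_l,\qquad F(W;\xi)=\varphi_{N+1}(z_1,\dots,z_N;\xi).$$

Backpropagation sets $y_{N+1}=1$ and, for $l=N,\dots,1$,

$$\delta_l=\sum_{i>l}(\partial_{z_l}\varphi_i)^\top y_i,\qquad y_l=(W^l)^\top\delta_l,\qquad\nabla_{W^l}F=\delta_lh_l^\top .$$

We call the two recursions together a *pass*. The controller evaluates the maps $\varphi_l$ and their derivatives. All products with $W^l$ are analog.

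**Assumption 3 (Smooth layers).** For every $\xi$, each $\varphi_l$ is bounded in norm by $B$, is $B$-Lipschitz, and has a $B$-Lipschitz Jacobian.

For example, take bounded data, tanh, GELU or SiLU activations followed by the normalization $h\mapsto h/\sqrt{1+\|h\|^2}$, and a squared loss on the normalized output. Then $B$ does not depend on $n$. Skip connections are allowed.

Deep networks are smooth only on bounded sets, so we fix $\mathcal W_R=\{W:\max_l\|W^l\|\le R\}$. Let $L,\sigma>0$ be constants such that, for all $W\in\mathcal W_R$ and all $Z$,

$$f(W+Z)\le f(W)+\langle\nabla f(W),Z\rangle+\frac L2\sum_l\|Z^l\|^2,\qquad \mathbb E\|\nabla F(W;\xi)-\nabla f(W)\|_F^2\le\sigma^2. \tag{1}$$

The first inequality uses spectral norms. Lemma 4 shows that $L$ and $\sigma$ can be chosen to depend only on $B,N,R$.

## 3 Performance Limits of Ordinary Analog Backpropagation

We first show that repairing the update is not enough. Suppose that the forward product carries fresh Gaussian noise of variance $\rho\in(0,1]$ in each coordinate, and that everything else is exact.

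**Theorem 1 (Lower bound at a fixed noise level).** *Consider any randomized optimizer that requests $K$ such gradients at adaptively chosen points, sees the loss only through them, and outputs $\widehat W$. There is a network satisfying Assumption 3 with $N=B=1$ on which*

$$\mathbb E\|\nabla f(\widehat W)\|_F^2\ge\frac{\rho}{8\ln(8K)} .$$

The proof is in Appendix A. The theorem applies to every analog method in the earlier rows of Table 1 when it receives gradients at a fixed noise level. Averaging $r$ reads replaces $\rho$ by $\rho/r$. Reaching error $O(K^{-1/2})$ in this way requires $r=\Omega(\sqrt K/\log K)$, which is a polynomial overhead.

## 4 Eliminating the Bias of Analog Updates: `Merge Tile`

Fix a number of updates $K$ and an accuracy $\beta\in(0,1]$. For sufficiently large absolute constants $C_0,C_1$, set

$$\Lambda=\Big\lceil\log_2\frac{nK}\beta\Big\rceil,\qquad\kappa=\frac c{C_0\Lambda},\qquad\theta=\frac\beta{C_1\Lambda^2},\qquad m=\Big\lceil\frac1{\kappa c}\ln\frac{2n^2K}{\theta^2}\Big\rceil=O\Big(\frac{\Lambda^2}{c^2}\Big).$$

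A *read at level $\vartheta$* averages $\lceil1+\eta^2/\vartheta^2\rceil$ reads of the same input. Its error is $\vartheta^2\|x\|^2$-sub-Gaussian.

A *random rotation* is $Q=H\,\mathrm{diag}(\epsilon)$, where $H$ is the orthogonal Walsh–Hadamard matrix and $\epsilon$ is a fresh uniform sign vector. It takes $n$ bits to store and $O(n\log n)$ operations to apply.

### 4.1 Unbiased storage

The basic routine receives targets $t_1,\dots,t_w\in\mathbb R^n$ one at a time, where $w\le n$.

**`Store`$(t_1,\dots,t_w;\vartheta)$.** Take $m$ free arrays $A_1,\dots,A_m$. Draw independent rotations $Q_1,\dots,Q_m$ and a uniform index $j^*\in\{1,\dots,w\}$. For each $j$, put $r_{1j}=t_j$ and repeat the following for $i=1,\dots,m$.

1. Write $\mathrm{sign}(Q_ir_{ij})$ to column $j$ of $A_i$, with $\mathrm{sign}(0)=1$. Call the resulting column $a_{ij}$.
2. Read it back at level $\vartheta$, obtaining $\hat a_{ij}=a_{ij}+\zeta_{ij}$.
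3. Set $\gamma_{ij}=\kappa\|r_{ij}\|/\sqrt n$ and $r_{i+1,j}=r_{ij}-\gamma_{ij}Q_i^\top\hat a_{ij}$.

The controller keeps the rotations, the gains $\gamma_{ij}$, the index $j^*$ and the single vector $\bar r=w\,r_{m+1,j^*}$. We call the result a *register*. Its *value* $X\in\mathbb R^{n\times w}$ has columns $x_j$ with *masses* $\mu_j$, defined by

$$x_j=\sum_i\gamma_{ij}Q_i^\top a_{ij}+\mathbf 1_{j=j^*}\,\bar r,\qquad \mu_j=n\sum_i\gamma_{ij}^2+\mathbf 1_{j=j^*}\|\bar r\|^2 .$$

The controller knows the masses but not the value. It can still multiply by $X$ or $X^\top$, by reading each array and applying the gains and rotations digitally.

**Lemma 1 (Unbiased storage).** *Let $\theta/\sqrt K\le\vartheta\le1$, and let $T=[t_1,\dots,t_w]$ be fixed. Then:*

1. *$\mathbb EX=T$.*
2. *$\mathbb E\|(X-T)Y^\top\|_F^2\le\vartheta^2\sum_j\|t_j\|^2\|y_j\|^2$ for every fixed $Y=[y_1,\dots,y_w]$.*
3. *$\mathbb E\|X-T\|^2\le C\vartheta^2\max_j\|t_j\|^2$.*
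4. *$\|\mu_j\|_{L^\Lambda}\le\|t_j\|^2$ for every $j$.*

*The same holds conditionally on $T$ if the targets are read from other arrays by commands that do not depend on the new register.*

The proof is in Appendix C. The rotation makes all cells of a column equally important, so only their average responsiveness matters. Each write error is measured and passed to the next array. Keeping one rescaled residual cancels the remaining bias exactly.

### 4.2 Accumulating updates

The tile represents $W_k$ as a sum of *blocks*. The base block is a register holding the initial matrix, stored at level $\theta$ and never changed. Every other block accounts for $w$ consecutive updates, where its *size* $w$ is a power of two.

- A *thin* block ($w\le n$) consists of two registers $U,V$ with $w$ columns. Its value is $UV^\top$, and it is applied to a vector one factor at a time.
- A *full* block ($w>n$) consists of a register $X$ with $n$ columns and a rotation $Q$. Its value is $XQ$.

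**`Update`$(u,v)$.** Store $u$ and $v$ at level $\theta$, creating a block of size one. While two blocks with values $M_1,M_2$ have the same size $w/2$, replace them by one block of size $w$ and free their arrays.

- If $w\le n$, read the columns of the two $U$-registers at level $\theta$ and store them in one register at level $\theta$. Then do the same for $V$.
- If $w>n$, put $\theta_w=\theta\sqrt{n/w}$ and draw a rotation $Q$. For $j=1,\dots,n$, estimate $(M_1+M_2)Q^\top e_j$ by reads at level $\theta_w$. Store these estimates at level $\theta_w$.

> **Why the width cancels.** A full block of size $w$ can afford $w/n$ times more reads per column. The rotation gives each column of its target $M$ a squared length of about $\|M\|_F^2/n$. The spectral norm of a noise matrix is comparable to the length of one column. Up to logarithms, the squared storage error is therefore
> $$\theta^2\cdot\frac nw\cdot\frac{\|M\|_F^2}n=\frac{\theta^2}{w}\Big\|\sum_{k=1}^wu_kv_k^\top\Big\|_F^2\le\theta^2\sum_{k=1}^w\|u_k\|^2\|v_k\|^2 .$$
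> This holds even when all updates point in the same direction.

**Theorem 2 (An unbiased tile from non-ideal arrays).** *Suppose Assumptions 1–2 hold. Load a matrix $S_0$ and apply updates $(u_k,v_k)$, $k=0,\dots,K-1$, each of which may depend on the whole past. Define*

$$S_k=S_0+\sum_{i<k}u_iv_i^\top,\qquad\mathcal V=\sum_k\mathbb E\big[\|u_k\|^2\|v_k\|^2\big],\qquad\chi=\frac{1+\eta^2}{c^2},$$

*and suppose $\mathcal V<\infty$. The matrices $W_k$ held by `Merge Tile` satisfy the following.*

**(a) Updates.** *We have $\mathbb EW_0=S_0$, $\mathbb E\|W_0-S_0\|^2\le\beta\|S_0\|^2$, and*

$$W_{k+1}=W_k+u_kv_k^\top+Z_k,\qquad\mathbb E[Z_k\mid\text{past},u_k,v_k]=0,\qquad\sum_k\mathbb E\|Z_k\|^2\le\beta\mathcal V .$$

**(b) Tracking.** *$\mathbb E\max_{k\le K}\|W_k-S_k\|^2\le\beta(\|S_0\|^2+\mathcal V)$.*

**(c) Products.** *Given $x$ and $\rho>0$, the tile returns a conditionally unbiased estimate of $W_kx$ or $W_k^\top x$ with conditional mean-square error at most $\rho\|x\|^2$. This takes $O(\chi\Lambda^3(1+\Psi_k/\rho))$ cycles, where $\Psi_k$ is determined by the state of the tile and*

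$$\mathbb E\Psi_k\le C\Lambda^2c^{-2}\big(\mathcal V+\max_i\mathbb E\|S_i\|^2\big).$$

**(d) Resources.** *The tile uses $O(\Lambda^3/c^2)$ arrays, $O(n\Lambda^3/c^2)$ digital words, and $O(n\log n)$ digital operations per cycle. The first $k$ updates take $O(k\chi\Lambda^7/\beta^2)$ cycles. Loading takes $O(n\chi\Lambda^6/\beta^2)$ cycles, once.*

The proof is in Appendix D. The theorem makes no reference to an objective, so it applies to any algorithm built from products and rank-one updates. Device quality affects only the cost.

## 5 Eliminating the Bias of Analog Gradients: `Multilevel SGD`

By Theorem 1, unbiased products at a fixed precision still do not suffice. We therefore run precise passes rarely and weight them accordingly.

Give each layer a `Merge Tile` with capacity for $3K$ updates. From now on, $W_k$ denotes the weights after $k$ iterations. Let $J=\lceil\log_2K\rceil$ and $\rho_j=2^{-j}\rho_0$. One iteration of `Multilevel SGD` has three steps.

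1. Draw one sample $\xi$ and an independent level $I\ge1$ with $\mathbb P(I=j)=2^{-j}$.
2. If $I\le J$, run passes $j=0,1,\dots,I$ on $\xi$, in this order. Otherwise run only pass $0$. Pass $j$ requests its products at precision $\rho_j$ and yields a pair $(\delta^j,h^j)$ for each layer.
3. On each layer, apply $-\alpha\hat g$ as three rank-one updates, two of which may be zero, where

$$\hat g=\delta^0(h^0)^\top+\mathbf 1_{I\le J}\,2^I\Big[(\delta^I-\delta^{I-1})(h^I)^\top+\delta^{I-1}(h^I-h^{I-1})^\top\Big]. \tag{2}$$

The bracket equals $\delta^I(h^I)^\top-\delta^{I-1}(h^{I-1})^\top$. The form in (2) makes each rank-one term small, which is what Theorem 2 needs.

The analysis in [1] assumes that the iterates remain bounded. We instead analyze the run up to its first exit from $\mathcal W_R$. Let $K_R$ be the first $k$ with $W_k\notin\mathcal W_R$, or $K$ if that is smaller. The algorithm does not need to detect this time.

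**Theorem 3 (Convergence at the digital rate).** *Suppose Assumptions 1–3 hold, $W_{\rm init}\in\mathcal W_R$, and $f(W_{\rm init})-\inf f\le\Delta$ with $\Delta>0$. Choose*

$$\alpha=\min\Big\{\frac1{48L},\sqrt{\frac\Delta{L\sigma^2K}}\Big\},\qquad\rho_0=\frac{\min\{1,\sigma^2,L\Delta\}}{C_\star(J+1)},\qquad 0<\beta\le\min\Big\{1,\frac\Delta{LNR^2}\Big\},$$

*where $C_\star\ge1$ is a sufficiently large constant depending only on $B,N,R$. The following hold for every $n$ and $K$.*

**(a) Rate.** *For an absolute constant $C$,*

$$\frac1K\,\mathbb E\sum_{k<K_R}\|\nabla f(W_k)\|_F^2\le C\Big(\sqrt{\frac{L\Delta\sigma^2}K}+\frac{L\Delta}K\Big).$$

**(b) Cost.** *After loading, these iterations take*

$$O\big(K\,(1+\eta^2)\,c^{-4}\log^7(nK)\big)$$

*cycles in expectation. They use $O(c^{-2}\log^3(nK))$ arrays and $O(c^{-2}n\log^3(nK))$ digital words. The hidden constants depend only on $B,N,R,L,\sigma,\Delta,\beta$.*

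**(c) Stability.** *We have $\mathbb Ef(W_{K_R})\le\inf f+21\Delta$. Moreover, the exact sums $S_k=W_{\rm init}-\alpha\sum_{i<k}\hat g_i$ satisfy*

$$\sum_l\mathbb E\max_{k\le K_R}\|W_k^l-S_k^l\|^2\le\beta\,(NR^2+7\Delta/L).$$

The proof is in Appendix E.

> **Convergence rate.** Part (a) is the standard bound for digital SGD under (1) [21], up to an absolute constant. It concerns the noiseless objective, and $\sigma^2$ is the variance due to data sampling alone. The parameters $c$, $\eta$ and $n$ do not appear in it, and there is no asymptotic error. The controller performs $\tilde O(n)$ operations per sample and evaluates the nonlinearities for $O(1)$ passes in expectation.

**Leaving the bounded region.** Part (c) controls early exit in two ways. By Markov's inequality, except with probability $\beta(NR^2+7\Delta/L)$, the weights leave $\mathcal W_R$ only if the exact sum of the gradient steps leaves $\mathcal W_{R-1}$. Also, if $f\ge\inf f+21\Delta/\varepsilon$ outside $\mathcal W_R$, then exit has probability at most $\varepsilon$.

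## 6 Conclusions and Limitations

Constant noise and unknown, faulty writes do not prevent analog arrays from training at the rate of digital SGD. Symmetric-point calibration, model-sized digital buffers and per-iteration array transfers can all be replaced by a polylogarithmic overhead.

This is a theoretical result, and we report no simulations. The logarithmic factors are large, the constants may grow exponentially with depth, and the update cost is amortized. The model excludes conductance drift, limited endurance, write disturbance of other columns and systematic read errors. The training theorem needs smooth activations and holds while the weights remain bounded. Extending it to ReLU networks and entrywise adaptive optimizers remains open.

---

# Supplementary Material

## A Proof of Theorem 1: Lower Bound at a Fixed Noise Level

Let $\lambda^2=2\ln(8K)/\rho\ge1$. Take $h_1=e_1$ and

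$$f_\phi(W)=\lambda^{-2}\sin(\lambda W_{11}+\phi),\qquad\phi\in\{0,\pi/2\}.$$

Assumption 3 holds with $B=1$. The only nonzero entry of a returned gradient is $\lambda^{-1}\cos(\lambda W_{11}+\phi+\lambda\zeta)$, where $\zeta\sim\mathcal N(0,\rho)$.

Modulo $2\pi$, the variable $\lambda\zeta$ has density $1+2\sum_{i\ge1}q^{i^2}\cos(ix)$ relative to the uniform law, where $q=e^{-\lambda^2\rho/2}=1/(8K)$. Its total variation distance from uniform is at most $q/(1-q)\le1/(4K)$. The same is true after any shift.

Couple the queries one at a time. The whole run is then within total variation $1/4$ of a reference run in which all phases are independent and uniform. The law of the reference run does not depend on $\phi$.

Since $\cos^2x+\cos^2(x+\pi/2)=1$, one value of $\phi$ has $\mathbb E\cos^2(\lambda\widehat W_{11}+\phi)\ge1/2$ in the reference run. In the true run this expectation is at least $1/4$. Hence $\mathbb E\|\nabla f_\phi(\widehat W)\|_F^2\ge1/(4\lambda^2)$, as claimed. ∎

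## B Probabilistic Tools

We use four standard facts. Note that $\Lambda\ge2$ and $n^{1/\Lambda}\le2$.

**(F1)** A $v$-sub-Gaussian vector has mean zero, and its coordinates satisfy

$$\mathbb E\zeta_i^2\le v,\qquad\mathbb Ee^{\zeta_i^2/(4v)}\le\sqrt2,\qquad\|\zeta_i^2\|_{L^\Lambda}\le C\Lambda v .$$

For a sum of successive conditionally sub-Gaussian vectors, parameters that are fixed in advance add.

**(F2)** For at most $n$ random variables, $\|\max_j|Y_j|\|_{L^\Lambda}\le2\max_j\|Y_j\|_{L^\Lambda}$.

**(F3)** Let $Q$ be a random rotation. For fixed $r$, the coordinates of $Qr$ have the same symmetric law, and Khintchine's inequality gives $\mathbb E|(Qr)_i|\ge\|r\|/\sqrt{3n}$. For fixed $M$,

$$\mathbb E\max_j\|MQ^\top e_j\|^2\le C\Lambda\|M\|_F^2/n .$$

For the last bound, apply (F1) to each coordinate, which is a Rademacher sum. Then sum over coordinates and use (F2).

**(F4)** If $D_1,D_2,\dots$ are $n\times n$ martingale differences, then

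$$\mathbb E\max_k\Big\|\sum_{i\le k}D_i\Big\|^2\le16\Lambda\sum_i\mathbb E\|D_i\|^2 .$$

Indeed, [23, Proposition 4.3] gives $\mathbb E\|X+Y\|_{S_p}^2\le\mathbb E\|X\|_{S_p}^2+(p-1)\mathbb E\|Y\|_{S_p}^2$ for Schatten norms whenever $p\ge2$ and $\mathbb E[Y\mid X]=0$. Iterate this with $p=\Lambda$. Then use Doob's inequality and $\|\cdot\|\le\|\cdot\|_{S_\Lambda}\le2\|\cdot\|$.

We also need a bound for noise matrices whose scales are chosen adaptively.

**Lemma 2 (Noise matrices).** *Let $(\zeta_s)$ be a finite adapted sequence in $\mathbb R^n$. Suppose that $\zeta_s$ is conditionally $v_s$-sub-Gaussian, with $v_s$ predictable. For fixed labels $j(s)\in\{1,\dots,n\}$, put*

$$\Xi=\sum_s\zeta_se_{j(s)}^\top,\qquad\bar v=\max_j\sum_{s:\,j(s)=j}v_s .$$

*Then $\mathbb E\|\Xi\|^2\le Cn\|\bar v\|_{L^2}$.*

*Proof.* For unit vectors $x,y$ we have $\sum_sx_{j(s)}^2v_s\le\bar v$. The exponential supermartingale therefore gives

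$$\mathbb P(y^\top\Xi x>t,\ \bar v\le b)\le e^{-t^2/(2b)} .$$

A union bound over two $1/4$-nets of the sphere, each of size at most $9^n$, yields

$$\mathbb P(\|\Xi\|>t,\ \bar v\le b)\le81^ne^{-t^2/(8b)} .$$

Let $v=\|\bar v\|_{L^2}$, which we may assume is positive and finite. For $u\ge1$, take $t^2=48nvu$ and $b=vu^{2/3}$. Markov's inequality and $\ln81<5$ give

$$\mathbb P(\|\Xi\|^2>48nvu)\le u^{-4/3}+e^{-u^{1/3}} .$$

Integrating over $u$ proves the claim. ∎

## C Proof of Lemma 1: Unbiased Storage

**Reordering.** Consider a second execution order. It produces all targets first. It then draws $Q_1$ and processes all columns of $A_1$, draws $Q_2$ and processes all columns of $A_2$, and so on. It draws $j^*$ last.

An array responds only to its own commands and private randomness. By induction, each array receives the same commands in both orders, so all outcomes coincide. We analyze the second order, in which $Q_i$ is drawn after every $r_{ij}$ is fixed.

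**One stage.** Condition on the past before $Q_i$ is drawn. Write $r=r_{ij}$ and $\hat a=\hat a_{ij}$. The case $r=0$ is trivial, so suppose $r\ne0$. Define

$$\pi=\frac{\langle Q_ir,\hat a\rangle}{\sqrt n\,\|r\|},\qquad\nu=\frac{\|\hat a\|}{\sqrt n}.$$

Then $|\pi|\le\nu$ and

$$\|r_{i+1,j}\|^2=\|r\|^2(1-2\kappa\pi+\kappa^2\nu^2).$$

The read noise has mean zero. Hence Assumption 1 gives, for each row $l$,

$$\mathbb E[(Q_ir)_l\,\hat a_l]\ge b_{lj}\,\mathbb E(Q_ir)_l+c_{lj}\,\mathbb E|(Q_ir)_l| .$$

By (F3), the first expectation on the right vanishes. The second is independent of $l$ and is at least $\|r\|/\sqrt{3n}$. Summing over $l$ gives $\mathbb E\pi\ge c/\sqrt3$.

Next, $\nu^2\le2+2\|\zeta_{ij}\|^2/n$. By (F1), Jensen's inequality and $\vartheta\le1$, we have $\mathbb E\nu^2\le4$ and $\mathbb Ee^{\nu^2/8}\le2$.

Put $\lambda=\Lambda\kappa=c/C_0\le1/32$ and $G=-2\lambda\pi+\lambda\kappa\nu^2$. Then $|G|\le\lambda(1+2\nu^2)$, so $\mathbb E[G^2e^{|G|}]\le C\lambda^2$. Using $e^G\le1+G+G^2e^{|G|}$, we obtain

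$$\mathbb E(1-2\kappa\pi+\kappa^2\nu^2)^\Lambda\le\mathbb Ee^G\le1-\tfrac2{\sqrt3}\lambda c+C\lambda^2\le e^{-\lambda c}$$

when $C_0$ is large enough.

**All stages.** Iterating gives $\big\|\|r_{ij}\|^2\big\|_{L^\Lambda}\le e^{-\kappa c(i-1)}\|t_j\|^2$. Let $g_j=n\sum_i\gamma_{ij}^2=\kappa^2\sum_{i\le m}\|r_{ij}\|^2$. Summing the geometric series and using the choice of $m$,

$$\|g_j\|_{L^\Lambda}\le\frac{2\kappa}c\|t_j\|^2\le\frac{\|t_j\|^2}2,\qquad\big\|\|r_{m+1,j}\|^2\big\|_{L^\Lambda}\le\frac{\vartheta^2\|t_j\|^2}{2n^2}. \tag{3}$$

Since $\mu_j\le g_j+n^2\|r_{m+1,j}\|^2$, claim 4 follows.

**The error.** Telescoping the residuals gives $X-T=E_1+E_2$, where

$$E_1=-\sum_{i,j}\gamma_{ij}Q_i^\top\zeta_{ij}e_j^\top,\qquad E_2=\sum_j(w\mathbf 1_{j=j^*}-1)\,r_{m+1,j}e_j^\top .$$

The terms of $E_1$ are martingale differences. The vector in term $(i,j)$ is conditionally $\vartheta^2\gamma_{ij}^2$-sub-Gaussian. The matrix $E_2$ has mean zero given everything except $j^*$. This proves claim 1 and shows that the two parts are orthogonal.

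For fixed $Y$,

$$\mathbb E\|E_1Y^\top\|_F^2\le\vartheta^2\sum_j\mathbb Eg_j\,\|y_j\|^2,\qquad\mathbb E\|E_2Y^\top\|_F^2\le w\sum_j\mathbb E\|r_{m+1,j}\|^2\,\|y_j\|^2 .$$

The second inequality bounds a variance by a second moment. Together with (3), these prove claim 2.

Finally, apply Lemma 2 to $E_1$ with $\bar v=\vartheta^2\max_jg_j/n$. By (F2) and (3), $\mathbb E\|E_1\|^2\le C\vartheta^2\max_j\|t_j\|^2$. Also $\mathbb E\|E_2\|_F^2\le\vartheta^2\max_j\|t_j\|^2$ by (3). This proves claim 3. ∎

## D Proof of Theorem 2: `Merge Tile`

### D.1 Reading a register

Let $\Gamma_i$ be the $n\times w$ matrix with diagonal entries $\gamma_{ij}$ and zeros elsewhere. Then

$$X=\sum_iQ_i^\top A_i\Gamma_i+\bar re_{j^*}^\top .$$

The last term is applied digitally. Suppose each array is read at level $\vartheta$. By (F1), the error in $Xy$ is sub-Gaussian with parameter

$$\frac{\vartheta^2}n\sum_j\mu_jy_j^2 . \tag{4}$$

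Likewise, the error $\zeta$ in $X^\top x$ satisfies, for all $z$,

$$\mathbb Ee^{\langle z,\zeta\rangle}\le\exp\Big(\frac{\vartheta^2\|x\|^2}{2n}\sum_j\mu_jz_j^2\Big). \tag{5}$$

Since $\|a_{ij}\|\le\sqrt n$, the Cauchy–Schwarz inequality also gives

$$\|x_j\|^2\le(m+1)\mu_j . \tag{6}$$

### D.2 The merge lemma

In this subsection, $u_j,v_j$ denote the columns of a thin block and $\mu_j,\mu_j'$ their masses. Put $\omega_j=\|u_j\|^2+\theta\mu_j$ and $\omega_j'=\|v_j\|^2+\theta\mu_j'$. The *energy* of a block of size $w$ and value $M$ is

$$\mathcal E=\sum_j\omega_j\omega_j'\quad\text{(thin)},\qquad\mathcal E=\frac{\|M\|_F^2+\theta n\max_j\mu_j}w\quad\text{(full)}.$$

In both cases $\|M\|_F^2\le w\mathcal E$. For thin blocks this follows from Cauchy–Schwarz.

**Lemma 3 (Merge lemma).** *Consider the creation of a block. Let $M$ and $\mathcal E_0$ be the total value and total energy of its two children. For a block of size one, let $M=uv^\top$ and $\mathcal E_0=\|u\|^2\|v\|^2$. Mark the quantities of the new block with hats. Conditionally on the past,*

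$$\mathbb E\widehat M=M,\qquad\mathbb E\|\widehat M-M\|^2\le C\theta\mathcal E_0,\qquad\mathbb E\widehat{\mathcal E}\le(1+C\Lambda\theta)\mathcal E_0 .$$

*If the new block is thin, then $\mathbb E\sum_j\hat\mu_j\hat\mu_j'\le\mathcal E_0$. If it is full, then $\mathbb E\max_j\hat\mu_j\le4\,\mathbb E\|\widehat M\|^2+C\theta\mathcal E_0$.*

*Proof.* We use $\Lambda\theta\le1$ throughout.

**Case 1: the new block is thin.** Concatenate the children, so that $M=UV^\top$ and $\mathcal E_0=\sum_j\omega_j\omega_j'$. Creating a block of size one is the special case of exact targets and zero masses.

By (4), the differences $t_j-u_j$ are martingale differences with second moment at most $\theta^2\mu_j\le\theta\omega_j$. In particular, $\mathbb E\|t_j\|^2\le\|u_j\|^2+\theta^2\mu_j\le\omega_j$. Lemma 1 then gives $\mathbb E\widehat U=U$ and, for every fixed $Y$,

$$\mathbb E\|(\widehat U-U)Y^\top\|_F^2\le2\theta\sum_j\omega_j\|y_j\|^2,\qquad\mathbb E\hat\mu_j\le\omega_j,\qquad\mathbb E\hat\omega_j\le(1+2\theta)\omega_j .$$

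The same statements hold for $\widehat V$ conditionally on the new $U$-register. Now write

$$\widehat M-M=(\widehat U-U)V^\top+\widehat U(\widehat V-V)^\top .$$

The two terms are martingale differences, so the mean is zero and

$$\mathbb E\|\widehat M-M\|_F^2\le2\theta\mathcal E_0+2\theta(1+2\theta)\mathcal E_0\le8\theta\mathcal E_0 .$$

Successive conditioning also gives $\mathbb E\widehat{\mathcal E}\le(1+2\theta)^2\mathcal E_0$ and $\mathbb E\sum_j\hat\mu_j\hat\mu_j'\le\mathcal E_0$.

**Case 2: the new block is full.** The children have size $w/2$, so

$$\|M\|_F^2\le2\|M_1\|_F^2+2\|M_2\|_F^2\le w\mathcal E_0 . \tag{7}$$

Write the targets as $T=MQ^\top+\Xi$. We first bound $\Xi$ conditionally on $Q$. Consider one child, of energy $\mathcal E$, applied to a unit vector $q=Q^\top e_j$.

If the child is full, its masses are at most $w\mathcal E/(2\theta n)$. By (4), its error is sub-Gaussian with parameter at most

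$$\frac{\theta_w^2}{n}\cdot\frac{w\mathcal E}{2\theta n}\le\frac{\theta\mathcal E}n .$$

If the child is thin, we first obtain $y=V^\top q+\zeta$ and then $Uy+\zeta'$. The error is $U\zeta+\zeta'$. By (5) and $\theta_w\le\theta$, the vector $U\zeta$ has parameter at most

$$\frac{\theta^2}n\sum_l\mu_l'\|u_l\|^2\le\frac{\theta\mathcal E}n .$$

By (4), $\zeta'$ has conditional parameter at most $\theta^2\sum_l\mu_ly_l^2/n$. By (5) and (F1),

$$\|y_l^2\|_{L^\Lambda}\le2\|v_l\|^2+C\Lambda\theta^2\mu_l'/n\le C\omega_l' .$$

So the parameter of $\zeta'$ has $L^\Lambda$ norm at most $C\theta\mathcal E/n$.

Each column of $\Xi$ is thus a sum of at most four conditionally sub-Gaussian vectors. Their total parameter has $L^\Lambda$ norm at most $C\theta\mathcal E_0/n$. Lemma 2 and (F2) give

$$\mathbb E[\Xi\mid Q]=0,\qquad\mathbb E\|\Xi\|^2\le C\theta\mathcal E_0 . \tag{8}$$

Let $\bar t=\max_j\|t_j\|^2$. Then $\bar t\le2\max_j\|MQ^\top e_j\|^2+2\|\Xi\|^2$. By (F3), (7) and (8),

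$$\mathbb E\bar t\le C\Lambda\frac wn\,\mathcal E_0\qquad\text{and}\qquad\mathbb E\bar t\le2\|M\|^2+C\theta\mathcal E_0 . \tag{9}$$

The error of the new block is $\widehat M-M=(\Xi+X-T)Q$. It has mean zero. Lemma 1, (8) and (9) give

$$\mathbb E\|\widehat M-M\|^2\le C\theta\mathcal E_0+C\theta^2\frac nw\,\mathbb E\bar t\le C\theta\mathcal E_0 .$$

By Lemma 1 and (F2), $\mathbb E\max_j\hat\mu_j\le2\,\mathbb E\bar t$. The stated mass bound now follows from (9) and Jensen's inequality $\|M\|^2\le\mathbb E\|\widehat M\|^2$.

Finally, $\mathbb E\|\widehat M\|_F^2\le\|M\|_F^2+n\,\mathbb E\|\widehat M-M\|^2$. Since $n<w$, (7) and (9) yield

$$\mathbb E\widehat{\mathcal E}\le\mathcal E_0+C\theta\mathcal E_0+2\theta\frac nw\,\mathbb E\bar t\le(1+C\Lambda\theta)\mathcal E_0 .\qquad∎$$

### D.3 Proof of the theorem

The schedule of creations is deterministic, and there are at most $\Lambda$ block sizes. For large $C_1$ we have $(1+C\Lambda\theta)^\Lambda\le2$. By Lemma 3 and induction on the size, every creation satisfies

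$$\mathbb E\mathcal E_0\le2\sum_{k\text{ in the block}}\mathbb E\big[\|u_k\|^2\|v_k\|^2\big]. \tag{10}$$

Each update belongs to at most $\Lambda$ created blocks. Hence

$$\sum_{\text{creations}}\mathbb E\|\widehat M-M\|^2\le C\Lambda\theta\,\mathcal V . \tag{11}$$

**Parts (a) and (b).** By Lemma 1, $W_0-S_0$ has mean zero and second moment at most $C\theta^2\|S_0\|^2$.

The matrix $Z_k$ is the sum of the errors of the creations triggered by update $k$. These errors are martingale differences, so $Z_k$ has conditional mean zero. By (F4) and (11),

$$\sum_k\mathbb E\|Z_k\|^2\le C\Lambda^2\theta\,\mathcal V .$$

The matrix $W_k-S_k$ is the sum of the loading error and all creation errors so far. By (F4) again,

$$\mathbb E\max_k\|W_k-S_k\|^2\le C\Lambda\theta^2\|S_0\|^2+C\Lambda^2\theta\,\mathcal V .$$

The constants $C$ do not depend on $C_1$. Since $\Lambda^2\theta=\beta/C_1$, both parts follow for large $C_1$.

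**Part (c).** Apply every current block to $x$ with reads at level $1$, and add the results. The errors are martingale differences.

By (4) and (5), a full or base block contributes mean-square error at most $\max_j\mu_j\|x\|^2$ in either direction. For a thin block, use the decomposition $U\zeta+\zeta'$ above. By (4)–(6), its contribution is at most

$$\Big(\sum_j\mu_j'\|u_j\|^2+\sum_j\mu_j\big(\|v_j\|^2+\mu_j'/n\big)\Big)\|x\|^2\le(2m+3)\sum_j\mu_j\mu_j'\,\|x\|^2 ,$$

where $u_j,v_j$ are its columns. The transposed product is symmetric. The total mean-square error is therefore at most $\Psi_k\|x\|^2$, where

$$\Psi_k=\sum_{\text{full or base}}\max_j\mu_j+(2m+3)\sum_{\text{thin}}\sum_j\mu_j\mu_j' .$$

The controller knows $\Psi_k$ and averages $\lceil1+\Psi_k/\rho\rceil$ repetitions. Each takes $O(\Lambda m(1+\eta^2))=O(\chi\Lambda^3)$ cycles.

It remains to bound $\mathbb E\Psi_k$. The base block contributes at most $2\|S_0\|^2$, by Lemma 1 and (F2). The current thin blocks cover disjoint sets of updates, so they contribute at most $Cm\mathcal V$, by Lemma 3 and (10).

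A current full block covering updates $k',\dots,k''-1$ has value exactly $W_{k''}-W_{k'}$. This is because the blocks present at time $k''$ are this block and those present at time $k'$. By Lemma 3, (10) and part (b), it contributes at most $C(\mathcal V+\max_i\mathbb E\|S_i\|^2)$. There are at most $\Lambda$ such blocks, which gives the claimed bound.

**Part (d).** At any moment there are $O(\Lambda)$ registers. Each uses $m$ arrays and $O(mn)$ digital words. Targets are produced and consumed one at a time. Each cycle needs $O(1)$ vector operations and rotations.

Creating a block of size $w$ takes $O(wm(1+\eta^2/\theta^2))$ cycles. For a full block, this holds because $n/\theta_w^2=w/\theta^2$. The first $k$ updates create at most $k/w$ blocks of each size $w$. They therefore take

$$O\big(k\Lambda m(1+\eta^2/\theta^2)\big)=O(k\chi\Lambda^7/\beta^2)$$

cycles. Loading is one call to `Store` with $n$ columns. ∎

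## E Proof of Theorem 3: Convergence of `Multilevel SGD`

In this appendix, $C'$ denotes constants that depend only on $B,N,R$.

### E.1 Stability of a pass

**Lemma 4 (Perturbed pass).** *Let $W\in\mathcal W_R$, fix $\xi$, and let $\rho\le1$. Suppose each product in a pass has conditional mean-square error at most $\rho$ times the squared norm of its input. Mark the computed quantities with tildes. Then*

$$\|\tilde h_l\|\le B,\qquad\|\delta_l\|\le C',\qquad\mathbb E\|\tilde h_l-h_l\|^2+\mathbb E\|\tilde\delta_l-\delta_l\|^2\le C'\rho .$$

*Consequently, $\mathbb E\|\tilde\delta_l\tilde h_l^\top-\delta_lh_l^\top\|_F^2\le C'\rho$, and (1) holds for some $L,\sigma\le C'$.*

*Proof.* Write $|x|_2=(\mathbb E\|x\|^2)^{1/2}$. In the forward recursion,

$$|\tilde h_l-h_l|_2\le B\sum_{i<l}|\tilde z_i-z_i|_2,\qquad|\tilde z_l-z_l|_2\le R\,|\tilde h_l-h_l|_2+B\sqrt\rho .$$

By induction, all forward errors are at most $C'\sqrt\rho$.

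The exact vectors $\delta_l,y_l$ are bounded by $C'$. The Jacobians are bounded by $B$ and are $B$-Lipschitz. Hence

$$|\tilde\delta_l-\delta_l|_2\le B\sum_{i>l}|\tilde y_i-y_i|_2+C'\sqrt\rho,\qquad|\tilde y_l-y_l|_2\le(R+1)\,|\tilde\delta_l-\delta_l|_2+C'\sqrt\rho .$$

Backward induction bounds these errors as well. The bound on the gradient error follows from

$$\tilde\delta_l\tilde h_l^\top-\delta_lh_l^\top=(\tilde\delta_l-\delta_l)\tilde h_l^\top+\delta_l(\tilde h_l-h_l)^\top . \tag{12}$$

We turn to (1). The variance bound holds because $\|\nabla F\|_F\le C'$. Put $z=\max_l\|Z^l\|$.

If $z\le1$ and $t\in[0,1]$, an exact pass at $W+tZ$ is a perturbed pass at $W$ with $\rho=z^2$. By (12),

$$|\langle\nabla F(W+tZ;\xi)-\nabla F(W;\xi),Z\rangle|\le C'z^2 .$$

Integrating over $t$ and averaging over $\xi$ gives the first inequality in (1).

If $z>1$, that inequality follows from $|f|\le B$ and $|\langle\nabla f(W),Z\rangle|\le C'z$. ∎

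### E.2 The multilevel estimator

**Lemma 5 (Bias and second moment).** *Condition on the past at the start of an iteration with $W_k\in\mathcal W_R$. Let $q_k$ be the sum, over all layers, of the squared norms of the three rank-one terms in (2). Then*

$$\|\mathbb E\hat g_k-\nabla f(W_k)\|_F^2\le\frac{L\Delta}K,\qquad\mathbb Eq_k\le2\|\nabla f(W_k)\|_F^2+3\sigma^2 .$$

*Proof.* Imagine running all passes $0,\dots,J$ in order, with gradient estimates $g^0,\dots,g^J$. The algorithm executes a prefix of this sequence, and $I$ is independent of the sequence. Therefore

$$\mathbb E\hat g_k=\mathbb Eg^0+\sum_{j=1}^J\mathbb E(g^j-g^{j-1})=\mathbb Eg^J .$$

This identity remains valid when the law of the read noise depends on earlier reads. By Lemma 4 and Jensen's inequality, the squared bias is at most $C'\rho_J\le C'\rho_0/K$.

The first terms of (2), summed over layers, contribute at most $2\|\nabla f(W_k)\|_F^2+2\sigma^2+C'\rho_0$ to $\mathbb Eq_k$.

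For the other two terms, Lemma 4 gives, on each layer,

$$\mathbb E\big[\|\delta^j-\delta^{j-1}\|^2\|h^j\|^2\big]\le C'\rho_j$$

and

$$\mathbb E\big[\|\delta^{j-1}\|^2\|h^j-h^{j-1}\|^2\big]\le C'\,\mathbb E\|h^j-h^{j-1}\|^2+8B^2\,\mathbb E\|\delta^{j-1}-\delta\|^2\le C'\rho_j .$$

Here $\delta$ is the exact backpropagated error. Level $j$ has probability $2^{-j}$ and squared weight $4^j$. These terms thus contribute at most $C'\sum_{j=1}^J2^j\rho_j=C'J\rho_0$.

Both claims now follow from the choice of $\rho_0$ with $C_\star$ large enough. ∎

### E.3 Proof of the theorem

For the analysis, replace all updates from iteration $K_R$ onward by zero. This is an adapted rule and changes nothing earlier, so Theorem 2 applies to each layer. Let

$$\mathcal G=\mathbb E\sum_{k<K_R}\|\nabla f(W_k)\|_F^2 ,$$

and let $\mathcal V$ now denote the sum over layers of the quantity in Theorem 2. Both are finite, and Lemma 5 gives

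$$\mathcal V\le\alpha^2(2\mathcal G+3\sigma^2K). \tag{13}$$

**Part (a).** In one iteration, each layer changes by three rank-one updates and three tile errors. By Cauchy–Schwarz and Theorem 2(a),

$$\mathbb E\sum_{k<K_R}\sum_l\|W_{k+1}^l-W_k^l\|^2\le6(1+\beta)\mathcal V\le12\mathcal V .$$

The tile errors have conditional mean zero, so they vanish from the linear term of (1). By Lemma 5,

$$\langle\nabla f(W_k),\mathbb E[\hat g_k\mid\text{past}]\rangle\ge\frac12\|\nabla f(W_k)\|_F^2-\frac{L\Delta}{2K}.$$

Sum (1) over $k<K_R$ and use (13). This gives

$$\mathbb Ef(W_{K_R})-\mathbb Ef(W_0)\le-\Big(\frac\alpha2-12L\alpha^2\Big)\mathcal G+\frac{\alpha L\Delta}2+18L\alpha^2\sigma^2K\le-\frac\alpha4\mathcal G+19\Delta .$$

Loading is unbiased, so (1) and Theorem 2(a) give

$$\mathbb Ef(W_0)\le f(W_{\rm init})+\tfrac L2\beta NR^2\le\inf f+2\Delta .$$

Consequently,

$$\frac\alpha4\,\mathcal G+\mathbb Ef(W_{K_R})-\inf f\le21\Delta . \tag{14}$$

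Thus $\mathcal G/K\le84\Delta/(\alpha K)$. Substituting $\alpha$ proves part (a).

**Part (c).** The first claim is contained in (14). By (13) and (14),

$$\mathcal V\le168\,\alpha\Delta+3\Delta/L\le7\Delta/L .$$

The second claim follows by summing Theorem 2(b) over the layers.

**Part (b).** Consider one layer. Every partial sum of its updates, started from $W_{\rm init}$, either equals the initial matrix or is at most three updates away from the exact sum at the start of an iteration $k<K_R$. At such an iteration the stored matrix has norm at most $R$. By Theorem 2(b), all these partial sums have expected squared norm at most $C(R^2+\Delta/L)$.

Theorem 2(c) therefore gives

$$\mathbb E\Psi\le C\Lambda^2c^{-2}(R^2+\Delta/L)$$

for every layer at all times.

Pass $j$ makes at most $2N$ products. It is run with probability at most $2^{1-j}$, independently of the state of the tiles. The expected number of cycles spent on products in one iteration is thus

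$$O\Big(N\chi\Lambda^3\sum_{j=0}^J2^{-j}\Big(1+\frac{2^j\,\mathbb E\Psi}{\rho_0}\Big)\Big)=O(\chi c^{-2}\Lambda^7),$$

since $J+1=O(\Lambda)$ and $1/\rho_0=O(\Lambda)$.

By Theorem 2(d), the updates add $O(\chi\Lambda^7)$ amortized cycles per iteration. The same part gives the bounds on arrays and digital memory. Since $\Lambda=O(\log(nK))$ for fixed $\beta$, part (b) follows. ∎
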